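\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\one}{\boldsymbol{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\word}{\mathbf{a}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\Large\bf The Friedkin--Johnsen Model with Random Recall:\\
Convergence Exponents and a Freezing Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raineri, Zino and Proskurnikov added a memory of fixed depth to the Friedkin--Johnsen (FJ) model and raised the problem of a memory whose depth is random. We study the model in which, at every step, each of $n$ agents independently recalls one earlier moment. The age $k$ of that moment is drawn in proportion to a forgetting curve $f(k)=k^{-\alpha}(1+O(1/k))$. We assume that the influence matrix is primitive, that every agent gives positive weight to both current and recalled opinions, and that some agent is anchored to an innate opinion. The error is measured in the worst case over initial conditions.

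For $0\le\alpha\le1$, the error almost surely fails to converge, yet it equals $t^{-\kappa+o(1)}$ in probability. We give a formula for $\kappa$ on every such network. The formula exhibits a freezing transition: for $\alpha<1$, the typical and the expected error have the same exponent exactly when an entropy of the network reaches an explicit threshold. For $\alpha=2$, the error is almost surely $\exp(-t^{\theta+o(1)})$. Here $\theta\in(0,1)$ depends only on $n/\sum_k f(k)$, and $\theta\sim\log4/\log n$ as $n\to\infty$ with $f$ fixed. We also give the order of the logarithm of the error for all remaining $\alpha>1$.
\end{abstract}

\section{Introduction}

In linear models of opinion formation, a single spectral radius usually tells how quickly a group settles. This description presumes that sufficiently old opinions have left circulation. Human memory offers no such guarantee: the chance of recalling an event is well described by a power of its age~\cite{AS91,WE91}. Nor do online platforms, which bring back posts that are years old. This paper determines what replaces the spectral radius when old opinions can return at any time.

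\subsection*{The FJ Model with Memory}

In the Friedkin--Johnsen (FJ) model~\cite{FJ99}, every agent repeatedly combines an innate opinion with an average of the opinions of others. The FJ-MM model of Raineri, Zino and Proskurnikov~\cite{RZP25} admits into this average the opinions from a fixed number of earlier steps. Its stability and equilibrium are those of a memoryless \emph{comparison model}. Memory slows the convergence, which nevertheless stays exponential.

Two of the problems left open in~\cite{RZP25} motivate our work. The first is to understand a memory of random, time-varying depth, such as arises when a platform retrieves old posts at random. The second is to relate the convergence rate to the influence network.

\subsection*{Random Recall}

We keep the update rule of~\cite{RZP25} and make the recalled moment random, with a power-law age of exponent $\alpha$. We call the result the FJ model with random recall (FJ-RR). Uniform retrieval from an archive corresponds to $\alpha=0$ and hyperbolic forgetting to $\alpha=1$. The value $\alpha=2$ is the largest for which the mean age of a recollection is unbounded.

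The usual delay theory does not give the rates of this model. Results on asynchronous iterations~\cite{BT89} and on positive systems with unbounded delays~\cite{FCJ14} require that every state eventually stop being used. This fails for $\alpha\le1$. Moreover, the decay estimates in~\cite{FCJ14} are upper bounds derived from a deterministic envelope of the delays. The convergence theorems for random delays in~\cite{HY18} need sufficiently light tails. Recent models of averaging with memory treat finite memory~\cite{SMS26}, infinite fading memory~\cite{PW26}, or prescribed weights on the whole past~\cite{LM26}. A recursion with prescribed weights governs the \emph{expectation} of FJ-RR, and we show that the expectation can have the wrong exponent.

The closest ideas come from probability. Recursions that sample their own past go back to Ulam (see~\cite{CS19}), and a gap between their typical and mean growth was observed in~\cite{BK02}. Path lengths in the graphs generated by uniform sampling are analyzed in~\cite{DJ11}. Our formula for $\kappa$ has the variational form known from polymers on trees~\cite{DS88}, from which we borrow the term \emph{freezing}. In FJ-RR, however, all agents sample one common history, so the independence available on a tree is lost. For $\alpha>1$ we build on the theory of distances in unoriented long-range percolation~\cite{Bis04,Tra10,BL19,DS13,Bau23}.

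\subsection*{Structure and Contributions}

Section~\ref{sec.model} defines the model and its worst-case error $\Err(t)$. Under Assumptions~\ref{a.net} and~\ref{a.f} (a primitive network, positive weights on present and past, an anchored agent, and a power-law forgetting curve), we obtain the following picture.
\begin{center}
\begin{tabular}{llll}
\hline
Forgetting & $-\log\Err(t)$ & Sense & Result\\
\hline
$0\le\alpha\le1$ & $(\kappa+o(1))\log t$ & in probability & Theorem~\ref{th.main}\\
$1<\alpha<2$ & of order $(\log t)^{1/\log_2(2/\alpha)}$ & almost surely & Proposition~\ref{pr.rest}\\
$\alpha=2$ & $t^{\theta+o(1)}$ & almost surely & Theorem~\ref{th.crit}\\
$\alpha>2$ & of order $t$ & almost surely & Proposition~\ref{pr.rest}\\
\hline
\end{tabular}
\end{center}
Section~\ref{sec.slow} contains the main result, the formula for $\kappa$, and the criterion for freezing (Theorem~\ref{th.freeze}). One consequence is that, for homogeneous agents, the complete graph has the smallest exponent among all networks of its size. Section~\ref{sec.fast} treats the critical case $\alpha=2$, in which the exponent depends on the number of agents but not on their ties. The other two rows follow from the same reduction and established percolation techniques; we include them to complete the table. Section~\ref{sec.concl} lists what remains open.

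\section{Model Definition and Framework}\label{sec.model}

\subsection{Preliminaries and Notation}

We write $\one$ for the vector of ones, $[v]$ for the diagonal matrix with diagonal $v$, $\rho(\cdot)$ for the spectral radius, and $\|\cdot\|$ for the maximum norm and the matrix norm it induces. Inequalities between vectors are entrywise. A nonnegative matrix is primitive if one of its powers is positive. The $L^\nu$ norm of a random variable is $\|\cdot\|_\nu$.

Positive constants $c,C$ may change from line to line. They may depend on the model and on parameters already fixed, but never on time or length variables. Time intervals consist of integers. We use Harris' inequality in the following form: for independent variables, two decreasing events are positively correlated, and an increasing and a decreasing event are negatively correlated.

\subsection{The FJ-RR Model}

Let $W,\tilde W$ be stochastic $n\times n$ matrices, $\Lambda$ the diagonal matrix of susceptibilities, $\beta$ the vector of weights given to the past, and $s$ the vector of innate opinions.

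\begin{definition}[FJ-RR]
Given a forgetting curve $f:\{1,2,\dots\}\to(0,\infty)$, let the recalled moments $\tau_i(t)$, $1\le i\le n$, $t\ge1$, be independent, with
\[
\P(\tau_i(t)=u)=P_t(u):=\frac{f(t-u)}{Z_t}\quad(0\le u<t),\qquad Z_t:=\sum_{k=1}^tf(k).
\]
The opinions evolve according to
\begin{equation}\label{eq.model}
x_i(t)=\lambda_{ii}\Big((1-\beta_i)\sum_jw_{ij}x_j(t-1)+\beta_i\sum_j\tilde w_{ij}x_j(\tau_i(t))\Big)+(1-\lambda_{ii})s_i .
\end{equation}
\end{definition}

Replacing $\tau_i(t)$ by $t-2$ gives the one-step memory of~\cite{RZP25}. The use cases of that paper, such as $\tilde W=I$, $W$ or $W^2$, are all allowed. Two assumptions are in force throughout.

\begin{assumption}[Network]\label{a.net}
The matrix $W$ is primitive. For all $i$ one has $0<\beta_i<1$ and $0<\lambda_{ii}\le1$, and $\lambda_{ii}<1$ for at least one $i$.
\end{assumption}

\begin{assumption}[Forgetting]\label{a.f}
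For some $\alpha\ge0$, one has $f(k)=k^{-\alpha}(1+O(1/k))$.
\end{assumption}

Put $A=\Lambda(I-[\beta])W$ and $B=\Lambda[\beta]\tilde W$. The matrix $\bar A=A+B$ of the comparison model is irreducible and substochastic, with a row sum below $1$. Hence $\rho(A)\le\rho(\bar A)<1$, and $\bar x=(I-\bar A)^{-1}(I-\Lambda)s$ is the equilibrium of~\eqref{eq.model}. The deviation $e(t)=x(t)-\bar x$ obeys
\begin{equation}\label{eq.err}
e_i(t)=(Ae(t-1))_i+(Be(\tau_i(t)))_i .
\end{equation}

\begin{definition}
The error at time $t$ is the random variable $\Err(t)=\max_{\|e(0)\|\le1}\|e(t)\|$.
\end{definition}

Let $y(t)$ solve~\eqref{eq.err} with $y(0)=\one$. Since all coefficients are nonnegative, $\Err(t)=\|y(t)\|$ and $c^t\one\le y(t)\le\one$.

\begin{remark}[Initial Conditions]
Like the spectral radius used in~\cite{RZP25}, $\Err(t)$ describes the worst initial condition. It is comparable to $\|e(t)\|$ whenever the entries of $e(0)$ are all positive or all negative. Our lower bounds are not asserted for each individual initial condition of mixed sign.
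\end{remark}

\section{Convergence Rate under Slow Forgetting}\label{sec.slow}

In this section $0\le\alpha\le1$.

\subsection{The Convergence Exponent}

The network enters through entrywise powers of the matrices $BA^k$. For $q>0$, let
\[
g_{ij}(k)=(BA^k)_{ij},\qquad G(q)=\Big(\sum_{k\ge0}g_{ij}(k)^q\Big)_{i,j},\qquad r(q)=\rho(G(q)).
\]
The numbers $g_{ij}(k)$ are smaller than $1$, decay exponentially in $k$, and are positive for large $k$. Thus $G(q)$ is a positive matrix, and $r$ is smooth and strictly decreasing, with $r(0+)=\infty$. Furthermore, $r(1)=\rho((I-A)^{-1}B)<1$. Indeed, the Perron vector $v$ of $\bar A$ satisfies
\[
(I-A)^{-1}Bv=v-(1-\rho(\bar A))(I-A)^{-1}v<v .
\]
The forgetting curve enters through the function
\[
m(\gamma)=\frac{\Gamma(2-\alpha)\,\Gamma(1-\gamma)}{\Gamma(2-\alpha-\gamma)},\qquad0\le\gamma<1 .
\]

\begin{theorem}\label{th.main}
Let Assumptions~\ref{a.net} and~\ref{a.f} hold with $0\le\alpha\le1$, and set
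\begin{equation}\label{eq.kappa}
\kappa=\sup\Big\{\frac\gamma q:\ 0<q\le1,\ \ 0\le\gamma<1,\ \ r(q)\,m(\gamma)<1\Big\}.
\end{equation}
\begin{itemize}
\item[(i)] One has $0<\kappa<\infty$, and $-\log\Err(t)/\log t\to\kappa$ in probability.
\item[(ii)] Almost surely, no solution with $Be(0)\ne0$ has a limit.
\end{itemize}
For $\alpha=0$, formula~\eqref{eq.kappa} reads $\kappa=\max_{0<q\le1}(1-r(q))/q$. For $\alpha=1$, it reads $\kappa=1/q_0$, where $q_0\in(0,1)$ is the root of $r(q_0)=1$.
\end{theorem}

The proof occupies the next two subsections. We begin with some properties of the recall law.

Assumption~\ref{a.f} gives $Z_t\sim t^{1-\alpha}/(1-\alpha)$ for $\alpha<1$ and $Z_t\sim\log t$ for $\alpha=1$. Consequently, $\tau_i(t)/t$ converges in law to a variable $U$. This variable has density $(1-\alpha)(1-u)^{-\alpha}$ on $(0,1)$ if $\alpha<1$, and it equals $1$ if $\alpha=1$. In both cases $m(\gamma)=\E U^{-\gamma}$. So $m$ increases strictly from $1$ to $\infty$ if $\alpha<1$, and $m\equiv1$ if $\alpha=1$. This yields $0<\kappa<\infty$ and the two special formulas.

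Next,
\begin{equation}\label{eq.P}
P_t(u)\le\frac{f(t-u)}{Z_{t-u}}\le\frac C{t-u},\qquad
t^\gamma\,\E(\tau_i(t)+1)^{-\gamma}\to m(\gamma)\quad(0\le\gamma<1),
\end{equation}
where the first estimate supplies the uniform integrability needed for the limit. Finally, for $0<\eta\le1/4$, the probability that $t-\tau_i(t)<t^\eta$ tends to $0$ if $\alpha<1$ and to $\eta$ if $\alpha=1$. In particular,
\begin{equation}\label{eq.mass}
\P\big(t/2\le\tau_i(t)\le t-t^\eta\big)\ge1/4\quad\text{for large }t .
\end{equation}

\subsection{The Upper Estimate}

Let $z(t)=By(t)$, so that $c^{t+1}\le z_i(t)\le\Err(t)\le1$. Iterating~\eqref{eq.err} gives
\begin{align}
y_i(t)&=(A^t\one)_i+\sum_{k<t}\sum_j(A^k)_{ij}\,z_j(\tau_j(t-k)),\label{eq.y}\\
z_i(t)&=(BA^t\one)_i+\sum_{k<t}\sum_jg_{ij}(k)\,z_j(\tau_j(t-k)).\label{eq.z}
\end{align}

\begin{lemma}\label{l.mom}
Let $0<q\le1$ and $0\le\gamma<1$. If $r(q)m(\gamma)<1$, then $\E\,\Err(t)^q\le Ct^{-\gamma}$. If $r(1)m(\gamma)>1$, then $\E\,\Err(t)\ge ct^{-\gamma}$.
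\end{lemma}
\begin{proof}
Let $v$ be the Perron vector of $G(q)$. By~\eqref{eq.P} and dominated convergence,
\begin{equation}\label{eq.dom}
\sum_{k<t}\sum_jg_{ij}(k)^qv_j\,\E(\tau_j(t-k)+1)^{-\gamma}=\big(r(q)m(\gamma)+o(1)\big)v_i(t+1)^{-\gamma}.
\end{equation}
Domination holds because $(t+1)^\gamma\,\E(\tau_j(t-k)+1)^{-\gamma}\le C(k+2)^\gamma$.

Suppose that $\E z_j(u)^q\le Mv_j(u+1)^{-\gamma}$ for all $j$ and all $u<t$, where $M\ge1$. Raise~\eqref{eq.z} to the power $q$ and use the subadditivity of this power. The variable $\tau_j(t-k)$ is independent of $z(0),\dots,z(t-k-1)$. Hence $\E z_i(t)^q$ is at most $\|BA^t\|^q$ plus $M$ times~\eqref{eq.dom}. If $r(q)m(\gamma)<1$, the bound therefore extends to $u=t$ as soon as $t\ge t_0$, with $t_0$ independent of $M$. Choose $M$ to cover all $u<t_0$. The first claim then follows from~\eqref{eq.y}.

For $q=1$ no subadditivity is needed. The same induction with reversed inequalities and a small $M$ proves the second claim.
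\end{proof}

\subsection{The Lower Estimate}

A \emph{word} of length $N$ from agent $i_0$ is a sequence $\word=((k_1,i_1),\dots,(k_N,i_N))$ whose \emph{weight} $g_\word=\prod_\ell g_{i_{\ell-1}i_\ell}(k_\ell)$ is positive. It describes a chain of $N$ recollections.

For $q>0$, define the \emph{$q$-tilted law} on words as follows. From agent $i$, the next letter is $(k,j)$ with probability $g_{ij}(k)^qv_j/(r(q)v_i)$, where $v$ is the Perron vector of $G(q)$. Under this law,
\begin{equation}\label{eq.tilt}
c\,\frac{g_\word^q}{r(q)^N}\le\P(\word)\le C\,\frac{g_\word^q}{r(q)^N},\qquad
\frac{\log g_\word}N\to\frac{r'(q)}{r(q)}<0\quad\text{in probability}.
\end{equation}
The limit is the ergodic theorem. Indeed, if $\hat v$ is the left Perron vector with $\hat v^\top v=1$, then the agents form a Markov chain with stationary law $(\hat v_iv_i)$. The stationary mean of $\log g_{ij}(k)$ is $\hat v^\top G'(q)v/r(q)=r'(q)/r(q)$.

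Given a word and a time $t_0=t$, draw $u_\ell$ from $P_{t_{\ell-1}}$ and put $t_\ell=u_\ell-k_\ell$, successively for $\ell=1,\dots,N$. Let $\mc O$ be the event that $u_\ell\le t_{\ell-1}-t_{\ell-1}^\eta$ and $t_\ell\ge\sqrt t$ for all $\ell$. The drawing stops once one of these conditions fails.

\begin{lemma}\label{l.words}
Let $\kappa'>\kappa$. There are $K$, $\eta\in(0,1/4]$ and integers $1\le N=N(t)=O((\log t)^{1/3})$ such that, for all $i$ and all large $t$,
\begin{equation}\label{eq.words}
\Xi_i(t):=(1-\eta)^N\sum_\word\E\Big[1_{\mc O}\min\big\{1,\ g_\word\,(t/t_N)^{\kappa'}\big\}\Big]\ge2 .
\end{equation}
The sum is over the words of length $N$ from $i$ with all $k_\ell\le K$. The inequality persists if $K$ is increased.
\end{lemma}
\begin{proof}
\emph{Case $\alpha<1$.} Consider $J(q)=\log r(q)+\log m(q\kappa')$ on the set $\{0<q\le1,\ q\kappa'<1\}$. It is positive there, since $J(q)\le0$ would imply $\kappa\ge\kappa'$. It tends to infinity as $q\to0$ and as $q\kappa'\to1$. Hence it has a minimizer $q$, and either $J'(q)=0$, or $q=1$ and $J'(1)\le0$.

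Let $U_1,U_2,\dots$ be independent copies of $U$, and put $S=\log g_\word-\kappa'\sum_{\ell\le N}\log U_\ell$. Let $\tilde\E$ refer to the $q$-tilted law on words, with the law of each $U_\ell$ reweighted by $U_\ell^{-q\kappa'}/m(q\kappa')$. Summing over all words of length $N$ from $i$, we get from~\eqref{eq.tilt}
\[
\sum_\word\E\min\{1,e^S\}\ge c\,e^{NJ(q)}\,\tilde\E\min\{e^{-qS},e^{(1-q)S}\}.
\]
Under the tilted law, $S/N\to J'(q)$ in probability. In either alternative for $q$, the last expectation is therefore $e^{-o(N)}$.

We can thus fix $N$, and then $K$, so that for every $i$ the left side exceeds $4$ even when restricted to words with all $k_\ell\le K$. Choose $\eta$ with $(1-\eta)^N\ge1/2$. As $t\to\infty$, the ratios $t_\ell/t_{\ell-1}$ converge jointly in law to the $U_\ell$, and $\P(\mc O)\to1$. This gives~\eqref{eq.words}.

\emph{Case $\alpha=1$.} Now $q_0\kappa'>1$. Choose $\varepsilon>0$ with $q_0\kappa'(1-\varepsilon)>1+\varepsilon$, and put $\mu=-r'(q_0)$. For large $N_0$, the $q_0$-tilted law gives probability at least $1/2$ to the words of length $N_0$ with $|\log g_\word+\mu N_0|\le\varepsilon\mu N_0$. By~\eqref{eq.tilt}, there are at least $c\,e^{q_0(1-\varepsilon)\mu N_0}$ such words. So we can fix $N_0$, an integer $M$ and $g_0=e^{-(1+\varepsilon)\mu N_0}$ such that $Mg_0^{1/\kappa'}>1$, and such that $M$ words of length $N_0$ and weight at least $g_0$ start from each agent. Let $K$ bound all the $k_\ell$ in these words.

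Put $j=\lceil(\log t)^{1/3}\rceil$, $N=jN_0$ and $R=g_0^{-j/\kappa'}=t^{o(1)}$. Concatenation gives $M^j$ words of length $N$ and weight at least $R^{-\kappa'}$. For each of them, require
\[
t_{\ell-1}/2\le u_\ell\le t_{\ell-1}-t_{\ell-1}^\eta\quad(\ell<N),\qquad t_{N-1}/(2R)\le u_N\le t_{N-1}/R .
\]
All the times are then $t^{1-o(1)}$, the event $\mc O$ occurs, and the minimum in~\eqref{eq.words} equals $1$. For large $t$, each of the first $N-1$ requirements has conditional probability at least $1-2\eta$. The last one has conditional probability at least $c/(R\log t)$. Hence
\[
\Xi_i(t)\ge\frac c{\log t}\Big((1-2\eta)^{2N_0}Mg_0^{1/\kappa'}\Big)^j,
\]
which tends to infinity if $\eta$ is small.
\end{proof}

Lemma~\ref{l.words} is a statement about expectations. To transfer it to trajectories, we show that the empirical Laplace transform of the history almost surely obeys a deterministic nonlinear inequality.

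\begin{proof}[Proof of Theorem~\ref{th.main}]
By Lemma~\ref{l.mom} and Markov's inequality, $\P(\Err(t)>t^{-\kappa+\varepsilon})\to0$ for every $\varepsilon>0$.

For the opposite bound, fix $\kappa'>\kappa$ and take $K,\eta,N$ from Lemma~\ref{l.words}. Increase $K$ until, for each $i$, at least $20$ of the numbers $g_{ij}(k)$ with $k\le K$ are positive. Put $Q=n(K+1)$, $\psi(a)=1-e^{-a}$ and
\[
F_i(t,\omega)=\sum_{0\le u\le t-t^\eta}P_t(u)\,\psi(\omega z_i(u)),\qquad\omega\ge0 .
\]
This function is nondecreasing and concave in $\omega$, and it vanishes at $\omega=0$. Hence
\begin{equation}\label{eq.conc}
F_i(t,a\omega)\ge\min\{1,a\}\,F_i(t,\omega)\qquad(a\ge0).
\end{equation}

\emph{Step 1: one update.} Let $\mc F_u$ be generated by the recollections up to time $u$. Choose $u_0>K$ with $(u_0-K)^\eta\ge K+1$, and let $u\ge u_0$. In formula~\eqref{eq.z} for $z_i(u)$, keep only the terms with $k\le K$ and $\tau_j(u-k)\le(u-k)-(u-k)^\eta$. The values of $z$ that these terms can use are $\mc F_{u-K-1}$-measurable. The variables $\tau_j(u-k)$ are independent of this $\sigma$-field and of each other. Therefore
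\begin{equation}\label{eq.one}
\begin{aligned}
\E[\psi(\omega z_i(u))\mid\mc F_{u-K-1}]&\ge1-\prod_{k\le K}\prod_j\big(1-F_j(u-k,\omega g_{ij}(k))\big)\\
&\ge\psi\Big(\sum_{k\le K}\sum_jF_j(u-k,\omega g_{ij}(k))\Big).
\end{aligned}
\end{equation}

\emph{Step 2: concentration.} Let $X_u(\omega)$ be $\psi(\omega z_i(u))$ minus the left side of~\eqref{eq.one}. Along each residue class modulo $K+1$, these are martingale differences bounded by $1$. By~\eqref{eq.P}, $\sum_{u\le t-t^\eta}P_t(u)^2\le Ct^{-\eta}$. Azuma's inequality gives
\[
\P\Big(\Big|\sum_{u_0\le u\le t-t^\eta}P_t(u)X_u(\omega)\Big|>\tfrac12t^{-\eta/4}\Big)\le C\exp(-ct^{\eta/2}).
\]
Apply this with $\log\omega$ on a grid of mesh $1/t$ in $[-t^2,t^2]$. Each $X_u$ is $2$-Lipschitz in $\log\omega$. If $|\log\omega|>t^2$ and $t$ is large, then $|X_u(\omega)|\le1/t$ for all $u\le t$, because $c^{t+1}\le z_i(u)\le1$. By the Borel--Cantelli lemma, there is almost surely a $T$ such that, for all $t\ge T$, all $i$ and all $\omega\ge0$,
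\begin{equation}\label{eq.key}
F_i(t,\omega)\ge\sum_{u_0\le u\le t-t^\eta}P_t(u)\,\psi\Big(\sum_{k\le K}\sum_jF_j(u-k,\omega g_{ij}(k))\Big)-t^{-\eta/4}.
\end{equation}
In Steps 3 and 4 we fix such an outcome. We also take $T$ so large that all estimates stated for large times hold from $T$ on.

\emph{Step 3: a small part of the history has a large error.} Put $\delta_t=\exp(-\sqrt{\log t})$. We claim that, for some finite $\Omega$,
\begin{equation}\label{eq.claim}
F_i(t,\Omega t^{\kappa'})\ge\delta_t\qquad\text{for all }i\text{ and all }t\ge T .
\end{equation}
By~\eqref{eq.mass} and the positivity of $z$, a large $\Omega$ works for $T\le t\le T^2$. Let $t>T^2$, and assume~\eqref{eq.claim} on $[T,t)$. For $t'\le t$ define
\begin{align*}
\varphi^0_i(t',\omega)&=\delta_t\min\{1,\ \omega/(\Omega\,(t')^{\kappa'})\}\quad\text{if }\sqrt t\le t'<t,\quad\text{and }0\text{ otherwise},\\
\varphi^{\ell+1}_i(t',\omega)&=(1-\eta)\sum_{u_0\le u\le t'-(t')^\eta}P_{t'}(u)\sum_{k\le K}\sum_j\varphi^\ell_j(u-k,\omega g_{ij}(k)).
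\end{align*}
These functions vanish for $t'<\sqrt t$, and $\varphi^\ell\le Q^\ell\delta_t$. Since $N=O((\log t)^{1/3})$, we have
\[
Q^N\delta_t\le\eta,\qquad Q^Nt^{-\eta/8}\le\delta_t .
\]
By~\eqref{eq.conc} and the induction hypothesis, $F\ge\varphi^0$. The function $\psi$ is increasing and $1$-Lipschitz on $[0,\infty)$, and $\psi(a)\ge(1-\eta)a$ on $[0,\eta]$. Using~\eqref{eq.key} at the times $t'\in[\sqrt t,t]$, we obtain by induction on $\ell\le N$ that
\[
F_i(t',\omega)\ge\varphi_i^\ell(t',\omega)-(Q^\ell-1)t^{-\eta/8}\qquad(1\le t'\le t).
\]
Expanding the recursion shows that $\varphi_i^N(t,\Omega t^{\kappa'})=\delta_t\Xi_i(t)\ge2\delta_t$. This proves~\eqref{eq.claim} at time $t$.

\emph{Step 4: amplification.} Let $g_*$ be the least positive $g_{ij}(k)$ with $k\le K$, and put $a_\ell=\min\{2^\ell\delta_t,1/20\}$. For large $t$,
\[
F_i(t',\Omega t^{\kappa'}g_*^{-\ell})\ge a_\ell\qquad\text{for all }i\text{ and }3^\ell\sqrt t\le t'\le t .
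\]
For $\ell=0$ this follows from~\eqref{eq.claim}. If it holds for $\ell$, then~\eqref{eq.key} and~\eqref{eq.mass} give, at level $\ell+1$, the lower bound
\[
\tfrac14\psi(20a_\ell)-t^{-\eta/8}\ge3a_\ell-\delta_t\ge2a_\ell .
\]
Taking $\ell=\lceil2\sqrt{\log t}\,\rceil$, we find that almost surely $F_i(t,\omega_t)\ge1/20$ for all large $t$, where $\omega_t=t^{\kappa'+o(1)}$.

Now let $\kappa''>\kappa'$. Inequality~\eqref{eq.one} is valid for large $u$ with any fixed $K'$ in place of $K$. By Fatou's lemma,
\[
\liminf_{u\to\infty}\E\,\psi(u^{\kappa''}z_i(u))\ge\psi\Big(\tfrac1{20}\,\#\{(k,j):k\le K',\ g_{ij}(k)>0\}\Big).
\]
The right side tends to $1$ as $K'\to\infty$. Thus $u^{\kappa''}z_i(u)\to\infty$ in probability. Since $\Err\ge z_i$ and $\kappa''>\kappa$ is arbitrary, (i) follows.

\emph{Step 5: proof of (ii).} The series $\sum_tP_t(0)$ diverges for $\alpha\le1$. So, almost surely, each agent recalls time $0$ infinitely often. At those times $e_i(t)-(Ae(t-1))_i=(Be(0))_i$, which rules out $e(t)\to0$ when $Be(0)\ne0$. No other limit is possible, because (i) implies that $\Err(t)\to0$ almost surely along a subsequence.
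\end{proof}

\subsection{The Freezing Transition}

We next ask when the expected error has the correct exponent. Define
\[
\bar\kappa=\sup\{\gamma\in[0,1):r(1)m(\gamma)<1\},\qquad\mc S=\log r(1)-\frac{r'(1)}{r(1)} .
\]
By~\eqref{eq.tilt}, $\mc S$ is the entropy per letter of the $1$-tilted law. It measures how widely one recollection is spread over agents and subsequent steps.

\begin{theorem}\label{th.freeze}
Under the assumptions of Theorem~\ref{th.main}, $\E\,\Err(t)=t^{-\bar\kappa+o(1)}$ and $\bar\kappa\le\kappa$. If $\alpha<1$, then
\[
\kappa>\bar\kappa\quad\Longleftrightarrow\quad\mc S<\bar\kappa\,\frac{m'(\bar\kappa)}{m(\bar\kappa)}-\log m(\bar\kappa).
\]
For $\alpha=0$, the threshold on the right equals $1/r(1)-1+\log r(1)$. If $\alpha=1$, then $\kappa>\bar\kappa=1$ on every network.
\end{theorem}
\begin{proof}
The exponent of the expectation follows from Lemma~\ref{l.mom}. For $\alpha=1$, the lower bound comes instead from $\E\,\Err(t)\ge cP_t(0)\ge c/(t\log t)$, and we have $\kappa=1/q_0>1$.

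Let $\alpha<1$ and $J(q)=\log r(q)+\log m(q\bar\kappa)$, so that $J(1)=0$. Since $r(q)=\lim_N(\sum_\word g_\word^q)^{1/N}$, H\"older's inequality shows that $J$ is convex. By~\eqref{eq.kappa}, $\kappa\ge\bar\kappa$, with strict inequality exactly when $J$ is negative somewhere in $(0,1]$. This happens exactly when $J'(1)>0$. Substituting $\log r(1)=-\log m(\bar\kappa)$ gives the criterion. For $\alpha=0$, use $m(\gamma)=1/(1-\gamma)$ and $\bar\kappa=1-r(1)$.
\end{proof}

When $\kappa>\bar\kappa$, we call the network \emph{frozen}. Its expected error is then produced by rare chains of recollections and exceeds the typical error by a power of $t$.

\subsection{A Special Case: Homogeneous Agents}

For homogeneous agents, the rates computed in~\cite[Section~4.1]{RZP25} are the same on all graphs. Under random recall this remains true of the expected error, but not of the typical one.

\begin{corollary}\label{c.hom}
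In Theorem~\ref{th.main}, let $\Lambda=\sigma I$ and $\beta=\beta_0\one$. Then $\bar\kappa$ does not depend on $n$, $W$ or $\tilde W$. Among networks with $n$ agents, $\kappa$ is minimized by the complete graph $W=\tilde W=\one\one^\top/n$.
\end{corollary}
\begin{proof}
Put $a=\sigma(1-\beta_0)$, so that $BA^k=\sigma\beta_0a^k\tilde WW^k$. For $q\le1$, the $q$th powers of the entries of a probability vector have a sum between $1$ and $n^{1-q}$. Bounding the row sums of $G(q)$ gives
\[
r_*(q)\le r(q)\le n^{1-q}r_*(q),\qquad r_*(q):=\frac{(\sigma\beta_0)^q}{1-a^q}.
\]
The bounds agree at $q=1$, and the complete graph attains the upper one. Increasing $r$ cannot increase~\eqref{eq.kappa}.
\end{proof}

\begin{example}
Let $\alpha=1$ and $\sigma=\beta_0=1/2$, so that $r_*(q)=1/(4^q-1)$. As $W,\tilde W\to I$ with $n$ fixed, one has $r\to r_*$ and hence $\kappa\to2$. On the complete graph, $q_0$ solves $n^{1-q}=4^q-1$, so $\kappa\to1$ as $n\to\infty$. The expected error is $t^{-1+o(1)}$ on all these networks.
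\end{example}

\begin{example}
Let $\alpha=0$, $\sigma=0.6$ and $\beta_0=0.1$. Then $r(1)=3/23$, and the threshold in Theorem~\ref{th.freeze} is about $4.630$. On the complete graph,
\[
\mc S=\log n-\log(1-a)-\frac{a\log a}{1-a}\approx\log n+1.500 .
\]
This graph is therefore frozen precisely when $n\le22$.
\end{example}

\section{Convergence Rate under Fast Forgetting}\label{sec.fast}

Now let $\alpha>1$, and put $Z=\sum_kf(k)$ and $b=n/Z$.

\subsection{Reduction to Oriented Distances}

Let $\xi_i(t,k)$, for $1\le i\le n$, $t\in\mathbb Z$ and $k\ge1$, be independent Bernoulli variables with means $h_k=f(k)/Z_k$. Note that $h_1=1$ and $1-h_k=Z_{k-1}/Z_k$ for $k\ge2$. By telescoping, we may realize the model as
\[
\tau_i(t)=t-\max\{k\le t:\xi_i(t,k)=1\}.
\]
The variables $D_i(t)=\max\{k\ge1:\xi_i(t,k)=1\}$ are independent with law $f/Z$. Moreover, $\tau_i(t)=t-D_i(t)$ whenever $D_i(t)\le t$.

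Fix $K\ge1$ with $A^K>0$. We use two directed graphs on $\mathbb Z$.
\begin{itemize}
\item The graph $\mc G$ has the arc $t-k\to t$ if $\xi_i(t,k)=1$ for some $i$. Its arcs are independent. An arc of length $k$ has probability $p_k=1-(1-h_k)^n\sim bk^{-\alpha}$, with $p_1=1$ and $p_k<1$ for $k\ge2$.
\item The graph $\mc G^+$ has all unit arcs $t-1\to t$ and all arcs $t-D_i(t)\to t+K$.
\end{itemize}
For $u\le v$, let $H(u,v)$ and $H^+(u,v)$ be the least number of arcs on a path from $u$ to $v$ in $\mc G$ and in $\mc G^+$, respectively. Both distances are stationary, satisfy the triangle inequality, and are at most $v-u$. They depend only on the $\xi_i(t,k)$ with $u<t\le v$, so they are independent over intervals with disjoint interiors.

\begin{lemma}\label{l.red}
For all $t$, one has $c^{H^+(0,t)}\le\Err(t)\le C\rho(\bar A)^{H(0,t)}$.
\end{lemma}
\begin{proof}
Let $v\ge\one$ be a Perron vector of $\bar A$. Both $H(0,t-1)$ and $H(0,\tau_i(t))$ are at least $H(0,t)-1$. So~\eqref{eq.err} gives $y(t)\le\rho(\bar A)^{H(0,t)}v$ by induction.

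Let $y_*(t)=\min_iy_i(t)$. Clearly $y_*(t)\ge cy_*(t-1)$. If $u=t-D_i(t)\ge0$, then $y_i(t)\ge\lambda_{ii}\beta_iy_*(u)$. Since $y(t+K)\ge A^Ky(t)$, we get $y_*(t+K)\ge cy_*(u)$. Multiply these inequalities along a shortest path in $\mc G^+$.
\end{proof}

\subsection{The Critical Forgetting Curve}

Let $\alpha=2$, so that $p_k=bk^{-2}(1+O(1/k))$. The \emph{reference graph} has all unit arcs, and it has each arc of length $k\ge2$ independently with probability $p^b_k=\min\{1,b/k^2\}$. Let $H_b$ be its distance, and put $d(L)=\max_{0\le t\le L}\E H_b(0,t)$.

\begin{theorem}\label{th.crit}
For every $b>0$, the limit $\theta(b)=\lim_{L\to\infty}\log d(L)/\log L$ exists and lies in $(0,1)$, and $\theta(b)\log b\to\log4$ as $b\to\infty$. If Assumptions~\ref{a.net} and~\ref{a.f} hold with $\alpha=2$, then almost surely
\[
\Err(t)=\exp\big(-t^{\theta(n/Z)+o(1)}\big).
\]
\end{theorem}

For unoriented percolation, a distance exponent was constructed in~\cite{DS13}, and~\cite{Bau23} shows that it is of order $1/\log b$. We follow their use of submultiplicativity, second moments and many scales. Two further difficulties arise here: a path cannot turn back, and an agent has only one recollection per step. The following comparison handles both.

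\begin{lemma}\label{l.comp}
Consider two graphs containing all unit arcs, whose arcs of length $k$ are independently present with probabilities $\pi_k$ and $\pi'_k$. If $\pi'_k\ge(1-C_0/k)\pi_k$ for all $k$, then expected distances in the second graph are at most $1+C_0$ times those in the first. Moreover,
\[
c\,\E H_b(0,t)\le\E H(0,t)\le C\,\E H_b(0,t),\qquad\E H^+(0,t)\le C\,\E H_b(0,t).
\]
\end{lemma}
\begin{proof}
Fix a shortest path in the first graph. Then delete each arc of length $k\ge2$ independently with probability $\min\{1,C_0/k\}$. What remains is stochastically dominated by the second graph. Replacing the deleted arcs of the path by unit arcs costs on average at most $C_0$ per arc. This proves the first claim and the comparison of $H$ with $H_b$.

Let $\mc G'$ consist of the unit arcs and of an arc $v-k\to v+K$, labeled $(i,v,k)$, whenever $\xi_i(v,k)=1$. By the first claim, its expected distance from $0$ to $t$ is at most $C\,\E H_b(0,t)$. Order all possible labeled paths from $0$ to $t$ by their number of arcs, breaking ties deterministically.

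Condition on a given path being the first one present. This fixes the variables of that path and imposes a decreasing event on the others. An arc $(i,v,k)$ of the path belongs to $\mc G^+$ unless $\xi_i(v,k')=1$ for some $k'>k$, and the path uses none of these variables. By Harris' inequality, the exception has conditional probability at most $\sum_{k'>k}h_{k'}\le C/k$. Replacing each exceptional arc by $k+K$ unit arcs again costs on average at most $C$ per arc.
\end{proof}

\begin{lemma}\label{l.theta}
The limit $\theta(b)$ exists, $0<\theta(b)<1$, and $\theta(b)\log b\to\log4$ as $b\to\infty$.
\end{lemma}
\begin{proof}
\emph{Existence.} Let $I_j=[jL,(j+1)L)$. Form a coarse graph with all unit arcs, and with an arc $j\to j+k$, $k\ge2$, whenever the reference graph has an arc from $I_j$ to $I_{j+k-1}$. The coarse arcs are independent of each other and of the arcs inside the blocks. Their probabilities are at least $1-e^{-b/k^2}\ge(1-b/k)p_k^b$.

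A coarse arc $j\to j+k$ yields a path from $jL$ to $(j+k)L$. Given the arcs between blocks, this path has on average at most $2d(L)+2\le4d(L)$ arcs. By Lemma~\ref{l.comp},
\[
d(NL)\le4(1+b)\,d(N)d(L)+d(L)\le C\,d(N)d(L).
\]
Fekete's lemma along powers of $2$ and the monotonicity of $d$ give the limit.

\emph{Upper bounds.} Fix $0<\eta<1/2$. With probability at least $\pi=1-e^{-b\eta^2}$, some arc leads from $[0,\eta t]$ to $[t-\eta t,t]$. If so, use one such arc. Otherwise, cross the two halves of $[0,t]$ separately. The arcs inside the halves are independent of this choice, so
\[
d(t)\le2\pi\,d(\lfloor\eta t\rfloor)+2(1-\pi)\,d(\lfloor t/2\rfloor)+1 .
\]
By induction, $d(t)\le Ct^a$ for every $a>0$ with $2\pi\eta^a+2(1-\pi)2^{-a}<1$. This inequality holds at $a=1$, hence for some $a<1$. For fixed $\varepsilon>0$ and large $b$, it also holds with $\eta=\sqrt{(\log b)/b}$ and $a=(1+\varepsilon)\log4/\log b$, since its left side then tends to $2^{-\varepsilon}$.

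\emph{Lower bounds.} We refine the longest-arc decomposition of~\cite{Tra10}. Let $\bar b=\max\{b,1\}$, and let $\gamma$ be the least positive integer with $4^\gamma\ge10^5\gamma\bar b$. Put $V_j=\sum_{t\ge0}\P(H_b(0,t)=j)$. We prove by induction on $N$ that, with $T=(N+1)^\gamma$,
\begin{equation}\label{eq.vol}
V_0+\dots+V_N\le T,\qquad\P(H_b(0,t)\le N)\le\frac{T^2}{32t^2}\quad(t\ge T/4).
\end{equation}
The case $N=0$ is trivial. Let $N\ge1$, and consider a shortest path from $0$ to $t\ge1$ with at most $N$ arcs. Since $\sum_k1/(2k^2)<1$, there is a $k\ge1$ such that its $k$ longest arcs all have length at least $\ell=t/(2k^2)$. Removing them leaves $k+1$ shortest paths, possibly trivial, on disjoint intervals. Their numbers of arcs $j_0,\dots,j_k$ are smaller than $N$ and satisfy $\sum_i(j_i+1)\le N+1$.

Sum over the spans of these paths and over the lengths of the first $k-1$ removed arcs. The length of the last removed arc is then determined. By independence and the bound $\sum_{j\ge\ell}j^{-2}\le2/\ell$,
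\[
\P(H_b(0,t)\le N)\le\sum_{k\ge1}(2\bar b)^k\Big(\frac{2k^2}t\Big)^{k+1}S_k,\qquad
S_k:=\sum_{\sum_i(j_i+1)\le N+1}V_{j_0}\cdots V_{j_k}.
\]
For $\mu>0$, the induction hypothesis gives
\[
\sum_{j<N}V_je^{-\mu(j+1)}\le\mu\int_0^\infty e^{-\mu a}a^\gamma\,da=\gamma!\,\mu^{-\gamma}.
\]
Take $\mu=\gamma(k+1)/(N+1)$ and use $\gamma!\le3\sqrt\gamma\,(\gamma/e)^\gamma$. Then
\[
S_k\le e^{\mu(N+1)}(\gamma!\,\mu^{-\gamma})^{k+1}\le\big(3\sqrt\gamma\,T(k+1)^{-\gamma}\big)^{k+1}.
\]
Since $(k+1)^{k+1}\ge4^k$ and $k\ge(k+1)/2$, the $k$th term of the series is at most
\[
(32\,\bar b\,4^{-\gamma})^k\,(6\sqrt\gamma\,T/t)^{k+1}\le\big(T/(8t)\big)^{k+1}.
\]
Summing over $k$ gives the second part of~\eqref{eq.vol}. Summing over $t$ then gives $V_0+\dots+V_N\le1+T/4+T/4\le T$, which completes the induction.

Taking $t=T$ in~\eqref{eq.vol} shows that $d((N+1)^\gamma)\ge(N+1)/2$. Hence $\theta(b)\ge1/\gamma>0$. Finally, $\gamma\sim\log b/\log4$ as $b\to\infty$.
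\end{proof}

\begin{lemma}\label{l.diam}
Let $X$ be $H$ or $H^+$, and let $Y(t)=\max_{0\le u\le v\le t}X(u,v)$. Let $a>0$ and $\nu>\max\{2,1/a\}$. If $\E X(0,t)\le Mt^a$ for $1\le t\le L$, then $\|Y(t)\|_\nu\le CMt^a$ for $1\le t\le L$, where $C$ depends only on $a$ and $\nu$.
\end{lemma}
\begin{proof}
Split $[0,N\ell]$ into $N$ intervals of length $\ell\le L$. Then $Y(N\ell)$ is at most the sum of the $N$ independent end-to-end distances, plus twice the largest of $N$ copies of $Y(\ell)$. Rosenthal's inequality for independent nonnegative variables states that
\[
\Big\|\sum X_j\Big\|_\nu\le C_\nu\Big(\sum\E X_j+\big(\sum\E X_j^\nu\big)^{1/\nu}\Big),
\]
where we may take $C_\nu\ge1$. It yields
\[
\|Y(N\ell)\|_\nu\le C_\nu NM\ell^a+(C_\nu+2)N^{1/\nu}\|Y(\ell)\|_\nu .
\]
Fix $N$ with $(C_\nu+2)N^{1/\nu}\le N^a/2$. Since $Y(1)=1\le M$, induction gives $\|Y(N^j)\|_\nu\le2C_\nu NMN^{ja}$ whenever $N^{j-1}\le L$. The claim follows because $Y$ is nondecreasing.
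\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.crit}]
Write $\theta=\theta(b)$ and fix $\varepsilon\in(0,1)$. By Lemmas~\ref{l.comp}--\ref{l.diam}, $\|H^+(0,t)\|_\nu\le Ct^{\theta+\varepsilon}$ for every fixed $\nu$. Markov's inequality and the Borel--Cantelli lemma give $H^+(0,t)\le t^{\theta+2\varepsilon}$ for all large $t$, almost surely. In view of Lemma~\ref{l.red}, it remains to bound $H(0,t)$ from below.

\emph{Step 1: regular scales.} Put $\hat d(L)=\max_{t\le L}\E H(0,t)=L^{\theta+o(1)}$ and $a=\theta/2$. Call a power of two $L$ \emph{regular} if $\hat d(L)L^{-a}$ is at least its value at each smaller power of two. The running maximum of $\hat d(L)L^{-a}$ over powers of two is $L^{a+o(1)}$. It grows only at regular scales, and each time by a factor at most $2$, because $\hat d(2L)\le2\hat d(L)$. So, for large $T$, the interval $[T^{1-\varepsilon},T/2]$ contains at least $c\log T$ regular scales.

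\emph{Step 2: an obstacle at one scale.} Let $L$ be large and regular. Then $\E H(0,t)\le\hat d(L)(2t/L)^a$ for $t\le L$. Lemma~\ref{l.diam} gives
\begin{equation}\label{eq.Y}
\|Y(t)\|_2\le C\hat d(L)(t/L)^a\qquad(t\le L).
\end{equation}
Choose $t_L\le L$ with $\E H(0,t_L)=\hat d(L)$. The bound on the means forces $t_L\ge L/2$. By~\eqref{eq.Y} and the Paley--Zygmund inequality,
\[
\P\big(H(L,L+t_L)\ge\hat d(L)/2\big)\ge2c_0,
\]
with $c_0>0$ independent of $L$. For a small dyadic $\delta<1/4$, put
\[
I_L=[L,L+\delta L],\qquad I'_L=[L+t_L-\delta L,L+t_L].
\]
By~\eqref{eq.Y}, we can fix $\delta$ independently of $L$ so that, with probability at least $1-c_0$, all distances inside $I_L$ and inside $I_L'$ are at most $\hat d(L)/8$.

Let $\mc A_L$ be the event that every path from $I_L$ to $I'_L$ has at least $\hat d(L)/4$ arcs. By the triangle inequality, $\P(\mc A_L)\ge c_0$. This event is decreasing and depends only on the arcs inside $[L,2L]$.

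\emph{Step 3: many scales.} By Step 1, we can choose regular scales $L_1<\dots<L_N$ in $[T^{1-\varepsilon},T/2]$ with $L_{j+1}\ge2^{\sqrt{\log T}}L_j$ and $N\ge c\sqrt{\log T}$. Put $L_0=0$. Let $\mc B_j$ be the event that no arc starting in $(2L_{j-1},2L_j]$ is longer than $\delta L_j$. It is decreasing, and
\[
\P(\mc B_j)\ge\prod_{k>\delta L_j}(1-p_k)^{2L_j}\ge c .
\]
The events $\mc A_{L_j}\cap\mc B_j$ involve disjoint sets of arcs, and each has probability at least $c$ by Harris' inequality. So one of them occurs, except with probability $\exp(-c\sqrt{\log T})$. Also, except with probability $C2^{-\sqrt{\log T}}\log T$, no arc leads from $[0,2L_{j-1}]$ to $[L_j,\infty)$ for any $j\le N$.

Outside these two exceptional events, there is a $j$ such that $\mc A_{L_j}$ occurs and every path from $0$ to a point $t\ge T$ visits $I_{L_j}$ and then $I'_{L_j}$. Hence
\[
\min_{t\ge T}H(0,t)\ge\hat d(L_1)/4\ge T^{(1-\varepsilon)\theta-o(1)} .
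\]
The exceptional probabilities are summable as $T$ runs over the powers of two. Apply the Borel--Cantelli lemma and let $\varepsilon\to0$.
\end{proof}

\subsection{The Remaining Forgetting Curves}

For $1<\alpha<2$, put $\Delta=1/\log_2(2/\alpha)>1$. We use the following estimate~\cite[Theorem~2.5]{BL19}. Consider the unoriented graph on $\mathbb Z$ with all unit edges, in which points at distance $k\ge2$ are joined independently with probability $1-\exp(-b'k^{-\alpha})$, where $b'>0$. Then $0$ and $t$ are within graph distance $N\ge1$ with probability at most $C\exp(CN^{1/\Delta})|t|^{-\alpha}$.

\begin{proposition}\label{pr.rest}
Under Assumptions~\ref{a.net} and~\ref{a.f}, almost surely for all large $t$,
\[
c(\log t)^\Delta\le-\log\Err(t)\le C(\log t)^\Delta\quad(1<\alpha<2),\qquad
ct\le-\log\Err(t)\le Ct\quad(\alpha>2).
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{l.red}, it suffices to bound $H$ from below and $H^+$ from above.

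Let $\alpha>2$. A given point is jumped over by no arc of $\mc G$ with probability $\prod_{k\ge2}(1-p_k)^{k-1}>0$. A path from $0$ to $t$ visits all such points in between. The ergodic theorem gives $H(0,t)\ge ct$ for large $t$, while $H^+(0,t)\le t$.

Let $1<\alpha<2$. For large $b'$, the unoriented graph above dominates $\mc G$. So $\P(H(0,t)\le c(\log t)^\Delta)$ is summable in $t$ when $c$ is small.

To bound $H^+$, we use the binary construction of~\cite{Bis04} with exponential moments. For $0<\mu\le1$, put $M(t)=\max_{t'\le t}\E e^{\mu H^+(0,t')}$. For large $t$, let $\ell=\lceil t^{\alpha/2}(\log t)^\Delta\rceil$. Look for the largest $v\in(t-K-\ell,t-K]$ such that $u=v-D_1(v)$ lies in $[0,\ell)$. The search fails with probability at most $\exp(-c\ell^2t^{-\alpha})$. On success, use the bound $H^+(0,u)+1+H^+(v+K,t)$. On failure, split $[0,t]$ into two halves.

In both cases, conditioning on the outcome of the search does not affect the left piece. On the right piece, it only forbids certain arcs from starting in $[0,\ell)$. Redrawing such arcs removes nothing inside that piece, so its distance is stochastically reduced. The two pieces remain independent. Therefore
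\[
\E e^{\mu H^+(0,t)}\le e\,M(\ell)^2+e^{-c(\log t)^{2\Delta}}M(\lceil t/2\rceil)^2 .
\]
Put $\phi(t)=(\log t-\sqrt{\log t})^\Delta$ for $t\ge3$. For large $t$,
\[
\log\ell-\sqrt{\log\ell}\le\frac\alpha2\big(\log t-\sqrt{\log t}\big)-c\sqrt{\log t}.
\]
Since $(\alpha/2)^\Delta=1/2$, there is a $t_1$, independent of $\mu$, such that for $t>t_1$
\[
2\phi(\ell)\le\phi(t)-2,\qquad e^{-c(\log t)^{2\Delta}+2\phi(t)}\le1/2 .
\]
Choose $\mu$ with $\mu t_1\le\phi(3)$. Induction then gives $M(t)\le e^{\phi(t)}$ for all $t\ge3$. Thus
\[
\P\big(H^+(0,t)>2\mu^{-1}(\log t)^\Delta\big)\le e^{-(\log t)^\Delta},
\]
which is summable in $t$.
\end{proof}

\section{Conclusion}\label{sec.concl}

Under Assumptions~\ref{a.net} and~\ref{a.f}, the comparison model still identifies the equilibrium when memory is random. The error tends to zero in probability for every $\alpha$, and almost surely exactly when $\alpha>1$. The role of the network, however, changes with the forgetting curve. Under slow forgetting, the exponent is determined by the function $r(q)$, and averaging over the recollections gives the right answer only outside the frozen phase. At $\alpha=2$, the stretching exponent depends on the network only through its size.

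Several questions remain. We have not identified the factor $t^{o(1)}$ in Theorem~\ref{th.main}; the analogy with~\cite{DS88} suggests a power of $\log t$ in the frozen phase. We have no closed form for $\theta(b)$. Our proofs also use the independence of recollections across agents, and so they do not cover a platform that shows the same old post to everyone. Finally, the DeGroot case $\Lambda=I$, in which recall should make social power itself random, needs a separate analysis.

\end{document}
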